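\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem*{ThmA}{Theorem 1a}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bt}{\mathbf t}
\newcommand{\conc}{\operatorname{conc}}
\newcommand{\tdet}{\operatorname{det}_D}
\newcommand{\eps}{\varepsilon}

\title[Sharp Gaussian bounds on integer points in a polytope]
{Sharp Gaussian upper bounds on the number of integer points in a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P=\{{\bf x}\geq0: A{\bf x}=\bb\}$ be a polytope given by $m$ independent
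equations. Barvinok and Hartigan wrote the number of integer points of $P$ as a
computable factor times the probability that a vector of independent geometric
variables lies in $P$. Shapiro bounded this probability by $O(p^{-m/2})$ when
$A$ is integral, its columns split into $p$ bases, and the variances $v_j$ of the
variables are bounded away from zero.

We prove a bound to which every basis contributes. Let $A$ be any real matrix
whose columns contain $p$ disjoint bases, and let the $v_j$ lie in a fixed compact
subinterval of $(0,\infty)$. For large $p$, uniformly in $m$ and $A$, the
probability is at most
\[
e^{O(m\ln^2p/p)}\,(2\pi)^{-m/2}\Big(\sum_{B\text{ basis}}\ \prod_{j\in B}v_j\Big)^{-1/2},
\]
and the constant $2\pi$ is optimal. If moreover $A$ is integral, has bounded
subdeterminants, and contains $p$ disjoint generating sets of $\Z^m$, we can weight
each basis by its squared determinant. The bound is then the Gaussian formula of
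Barvinok and Hartigan, and it is asymptotically exact for integral $\bb$ when
$m\ln^2p=o(p)$. The upper bounds also apply to random signed sums of vectors.
\end{abstract}

\maketitle

\section{Introduction}

Counting the integer points of a polytope is computationally hard, so one looks for
bounds that hold under weak assumptions. Consider a bounded polyhedron
\[
P=\{{\bf x}\in\R^n:\ x_1,\dots,x_n\geq0,\ \ A{\bf x}=\bb\},
\]
where $A$ is an $m\times n$ matrix of rank $m$, and assume that $P$ has a point with
all coordinates positive. Barvinok and Hartigan \cite{BH10} studied the random vector
$X\in\Z_{\geq0}^n$ whose entropy $H(X)$ is largest subject to $\E[AX]=\bb$. We call
it the \emph{maximum-entropy vector}. Its coordinates are independent and geometric,
with
\[
\PP[X_j=k]=(1-q_j)q_j^k,\qquad z_j:=\E X_j=\frac{q_j}{1-q_j},\qquad
\operatorname{Var}X_j=\frac{q_j}{(1-q_j)^2}.
\]
The parameters $q_j\in(0,1)$ are found by convex optimization, and
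\begin{equation}\label{eq:count}
|P\cap\Z^n|=e^{H(X)}\,\PP[AX=\bb]\ \leq\ e^{H(X)}\conc(AX),
\end{equation}
where $\conc(Y):=\max_y\PP[Y=y]$.

The main theorem of Shapiro \cite[Theorem 2]{Sh} concerns integer matrices whose
columns are partitioned into $p$ bases. It gives
\begin{equation}\label{eq:shapiro}
|P\cap\Z^n|\leq e^{H(X)}\big(Cp^{-m/2}+(C')^p\big),
\end{equation}
where $C$ and $C'<1$ depend on lower bounds for the $q_j$. This estimate treats
the matrix as if it consisted of $p$ copies of one basis. As a result it can exceed
the truth by a factor exponential in $m$, even for square contingency tables with
equal margins.

Here we replace $p^m$ by a weighted count of \emph{all} bases. Under a
diffuseness condition, which many disjoint bases guarantee when the variances are
bounded above and below, we obtain the constant $2\pi$ of the local central limit
theorem. The matrix may be real and $m$ may be arbitrarily large, so no local limit
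theorem need hold.

\section{Summary of results}

\subsection{Definitions and notation}
Throughout, $A$ is a real $m\times n$ matrix of rank $m$ with nonzero columns
$\ba_1,\dots,\ba_n$, and $v_1,\dots,v_n$ are positive weights. A set
$S\subseteq[n]=\{1,\dots,n\}$ is called independent, or a basis, if its columns are.
We write $\Lambda_S$ for the group generated by these columns and $A_S$ for the
submatrix they form. We put $v_S:=\prod_{j\in S}v_j$, and use the same notation for
other products. Let
\[
Z:=\sum_{B\text{ basis}}v_B,\qquad \Sigma:=\operatorname{diag}(v_1,\dots,v_n).
\]

\begin{Def}
An integer-valued random variable $\xi$ is \emph{$v$-dispersed} if
$\conc(\xi)\leq v^{-1/2}$ and
\[
|\E e^{i\theta\xi}|\leq\big(1+2v(1-\cos\theta)\big)^{-1/2}\qquad(\theta\in\R).
\]
\end{Def}

A geometric variable of variance $v$ is $v$-dispersed, with equality in the display.
A Bernoulli variable of variance $v$ is also $v$-dispersed, since for it
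$|\E e^{i\theta\xi}|^2=1-2v(1-\cos\theta)$. The property survives when $v$ is lowered.

Unless we say otherwise, $X$ is any vector of independent coordinates in which $X_j$
is $v_j$-dispersed. The main example is the maximum-entropy vector, with any weights
$v_j\leq\operatorname{Var}X_j$. For it, \eqref{eq:count} turns each bound on
$\conc(AX)$ into a bound on $|P\cap\Z^n|$.

\begin{Def}
A subspace $V\subseteq\R^m$ is \emph{$\lambda$-rich} if
\[
\sum_{j:\ \ba_j\in V\setminus W}v_j\ \geq\ \lambda\,(\dim V-\dim W)
\qquad\text{for every subspace }W\subseteq V.
\]
The pair $(A,v)$ is \emph{$\rho$-diffuse} if each column $\ba_j$ lies in some
$\lambda_j$-rich subspace, where $\lambda_j:=\rho(1+v_j)$.
\end{Def}

A basis has at least $m-\dim W$ members outside $W$. So if the columns contain $p$
disjoint bases and $v_-\leq v_j\leq v_+$ for all $j$, then $\R^m$ is $pv_-$-rich, and
$(A,v)$ is $\rho$-diffuse with
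\begin{equation}\label{eq:rho}
\rho=\frac{p\,v_-}{1+v_+}.
\end{equation}
The definition also allows weights of very different sizes, since each column may
use its own subspace.

\begin{Def}
Let $A$ be integral and let $D\geq1$ be an integer. For a basis $B$, put
$G_B:=\Z^m/\Lambda_B$. The \emph{truncated determinant} of $B$ is
\[
\tdet(B):=\min\big\{D^k\,|G_B/\langle g_1,\dots,g_k\rangle|:\ k\geq0,\ g_1,\dots,g_k\in G_B\big\}.
\]
\end{Def}

Clearly $1\leq\tdet(B)\leq D^m$. If every element of $G_B$ has order at most $D$,
then $\tdet(B)=|G_B|=|\det A_B|$. (In general $\tdet(B)=\prod_i\min\{d_i,D\}$, where
the $d_i$ are the invariant factors of $A_B$. We shall not need this.)

\subsection{Results}
Our main result is the following.

\begin{Thm}\label{thm:main}
Suppose that $(A,v)$ is $\rho$-diffuse, where $\rho\geq2$ and
$\eps:=50\ln^2\rho/\rho<1$. Then
\[
\conc(AX)\ \leq\ \big(2\pi(1-\eps)\big)^{-m/2}Z^{-1/2}.
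\]
In particular, for the maximum-entropy vector,
\[
|P\cap\Z^n|\ \leq\ e^{H(X)}\big(2\pi(1-\eps)\big)^{-m/2}
\Big(\sum_{B\text{ basis}}v_B\Big)^{-1/2}.
\]
\end{Thm}

Taking equal weights in \eqref{eq:rho} gives two special cases. For the second, we
use Bernoulli variables of variance $1/4$.

\begin{Cor}\label{cor}
Suppose that the columns of $A$ contain $p$ disjoint bases, and let $N$ be the total
number of bases. In each case below, assume $\rho\geq2$ and
$\eps:=50\ln^2\rho/\rho<1$.
\begin{enumerate}
\item If all coordinates of the maximum-entropy vector have variance at least $v$,
then with $\rho=pv/(1+v)$,
\[
|P\cap\Z^n|\leq e^{H(X)}\big(2\pi(1-\eps)v\big)^{-m/2}N^{-1/2}.
\]
\item If $s_1,\dots,s_n$ are independent uniform signs, then with $\rho=p/5$,
\[
\conc(s_1\ba_1+\dots+s_n\ba_n)\leq\Big(\frac{2}{\pi(1-\eps)}\Big)^{m/2}N^{-1/2}.
\]
\end{enumerate}
\end{Cor}

Without diffuseness, known techniques give the same bound with a worse constant.

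\begin{Prop}\label{prop}
For all $A$ and $v$, we have $\conc(AX)\leq2^{m/2}Z^{-1/2}$.
\end{Prop}

For integer matrices, the arithmetic of the bases gives a further gain.

\begin{Thm}\label{thm:arith}
Suppose that $A$ is integral and that $(A,v)$ is $\rho$-diffuse, with $\rho\geq2$.
Suppose that there are disjoint sets $E_1,\dots,E_p\subseteq[n]$ such that
$\Lambda_{E_l}=\Z^m$ for each $l$, and $pv_j\geq\rho(1+v_j)$ for all $j$ in these
sets. Let $D\geq1$ be an integer with $\eps:=50D^2\ln^2\rho/\rho<1$. Then
\[
\conc(AX)\ \leq\ \big(2\pi(1-\eps)\big)^{-m/2}
\Big(\sum_{B\text{ basis}}\tdet(B)^2\,v_B\Big)^{-1/2}.
\]
If in addition all elements of all the groups $G_B$ have order at most $D$, then by
the Cauchy--Binet formula
\[
\conc(AX)\leq(1-\eps)^{-m/2}\,\Gamma,\qquad\text{where}\quad
\Gamma:=\frac{1}{(2\pi)^{m/2}\sqrt{\det(A\Sigma A^T)}}.
\]
\end{Thm}

Given $p$ disjoint generating sets of $\Z^m$, the value of $\rho$ in \eqref{eq:rho}
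satisfies both conditions on the weights. The condition on orders holds if all
$m\times m$ minors of $A$ are at most $D$ in absolute value.

The last result shows that these bounds are attained.

\begin{Thm}\label{thm:sharp}
Let $X$ be the maximum-entropy vector, let $v_j=\operatorname{Var}X_j$, and let
$\bb\in\Z^m$. Assume all hypotheses of Theorem~\ref{thm:arith}, including the
condition on orders, and assume $m\eps\leq1/2$. Then
\[
1-2m\eps\ \leq\ \frac{|P\cap\Z^n|}{e^{H(X)}\,\Gamma}\ \leq\ 1+m\eps.
\]
\end{Thm}

If every basis has determinant $\pm1$, we may take $D=1$, and
$\det(A\Sigma A^T)=Z$. So Theorem~\ref{thm:main} is asymptotically an equality for
all such matrices with $p$ disjoint bases, provided that $\bb$ is integral, $v_\pm$
are fixed and $m\ln^2p=o(p)$.

\subsection{Plan of paper}
Section 3 compares these results with earlier work and gives examples. Section 4
introduces a random walk and proves Proposition~\ref{prop}. Section 5, the core of
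the paper, proves a weighted form of Theorem~\ref{thm:main}. Sections 6 and 7 prove
Theorems~\ref{thm:arith} and~\ref{thm:sharp}.

\section{Discussion and examples}

Upper bounds on $\conc(AX)$ belong to Littlewood--Offord theory. For random signs,
Erd\H os \cite{Er} found the exact bound in dimension one, and Hal\'asz \cite{Ha}
obtained the order $p^{-m/2}$ in fixed dimension. Shapiro's proof of
\eqref{eq:shapiro} adapts an argument from \cite{Ho}. Ferber, Jain and Zhao
\cite[Theorem 1.11]{FJZ} proved the bound $\big(2^{-p}\binom p{p/2}\big)^m$ for random
signs when the columns split into an even number $p$ of spanning sets. This is about
$(2/\pi p)^{m/2}$, and it is attained by $p$ copies of one basis.

The argument of \cite{FJZ} rests on H\"older's inequality. It extends to fractional
packings of bases, where it becomes a Brascamp--Lieb inequality on a torus; see
\cite{Ch,BJ} and Lemma~\ref{lem:holder} below. The main term obtained in this way is
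$(2\pi)^{-m/2}Z_*^{-1/2}$, where
\[
Z_*:=\max_c\ \prod_j(v_j/c_j)^{c_j}
\]
and $c$ ranges over convex combinations of indicator vectors of bases. This is the
strongest earlier upper bound we know for general $A$.

Anari, Oveis Gharan and Vinzant \cite{AOV} showed that $Z$ is a log-concave function
of $v$, which implies $Z_*\leq Z$. Also $Z\leq e^mZ_*$, by Lemma~\ref{lem:entropy}.
Thus the main term in Theorem~\ref{thm:main} is never larger than the H\"older main
term, and it can be smaller by a factor as large as $e^{(1-o(1))m/2}$. For example,
$pm$ columns in general position with unit weights have $Z_*=p^m$ and
$Z=\binom{pm}m$. Theorem~\ref{thm:arith} gains a further factor of up to $D^m$.

In Shapiro's setting, let $v_i^\vee$ be the least variance occurring in position $i$
of the $p$ bases, and lower all weights in that position to $v_i^\vee$. Taking
$c_j=1/p$ gives $Z\geq p^m\prod_iv_i^\vee$. So Proposition~\ref{prop} gives a bound
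of the form \eqref{eq:shapiro} with $C'=0$, for real $A$. As $p\to\infty$,
Theorem~\ref{thm:main} gives the constant $\prod_i(2\pi v_i^\vee)^{-1/2}$, which is a
lower bound for every constant $C$ in \cite[Theorem 2a]{Sh}. It then gains the factor
$(Z/p^m\prod_iv_i^\vee)^{1/2}$ on top of this.

The formula $e^{H(X)}\Gamma$ is due to Barvinok and Hartigan. They proved it
asymptotically under analytic conditions on $A$ and $X$ \cite{BH10}, and with a
correction factor for contingency tables with smooth margins \cite{BH12}. For
volumes, Barvinok and Rudelson \cite{BR} showed that the analogous formula is always
correct within a factor $e^{O(m)}$. For totally unimodular $A$, Leake and Mohammadi
Yekta \cite{LM} recently proved the lower bound
$\PP[AX=\bb]\geq e^{-m}(1+\|\bb\|_1)^{-m}$. For rational data, $Z$ can be approximated
to any relative accuracy in randomized polynomial time \cite{ALOV}.

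Our proof borrows several ideas. Its analytic input is an inequality of Regev and
Stephens-Davidowitz \cite{RS}, which Price \cite{Pr} transferred to random walks on
abelian groups. Rich subspaces are a matroid version of the strong components of
Bencz\'ur and Karger \cite{BK}. Lemma~\ref{lem:start} uses Fujishige's
lexicographically optimal base \cite{Fu}. The case distinction in
Proposition~\ref{prop} follows \cite{BR}. The new steps are the differential
inequality of Lemma~\ref{lem:diff} and its comparison with the basis sum.

Theorems~\ref{thm:main}--\ref{thm:sharp} are asymptotic in nature. We have not
optimized the number $50$, and $\eps<1$ forces $\rho>3000$. When $\rho$ is small, or
when $Z$ is very close to $Z_*$, the earlier bounds can be numerically better.

\subsection{Examples}
In the asymptotic statements below, $z$ and $v$ are fixed.

\emph{Contingency tables.} Consider $k\times k$ tables with all row and column sums
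equal to $kz$. Here $m=2k-1$, all variances equal $v=z(1+z)$, and the bases are the
$k^{2k-2}$ spanning trees of $K_{k,k}$. There are $\lfloor k/2\rfloor$ disjoint ones,
so Corollary~\ref{cor} gives
\[
\PP[AX=\bb]\leq e^{O(\ln^2k)}\,(2\pi v)^{-m/2}k^{1-k}.
\]
By \cite{BH12}, this is correct apart from the first factor. Since
$Z_*\leq(vk^2/m)^m$, the H\"older main term is too large by a factor of order at
least $2^k/\sqrt k$.

\emph{Multigraphs with given degrees.} Let $A$ be the vertex--edge incidence matrix
of a graph on $m$ vertices that has $p$ edge-disjoint connected spanning
non-bipartite subgraphs. Each subgraph generates the lattice of integer vectors with
even coordinate sum. After identifying this lattice with $\Z^m$, each $G_B$ is a
product of groups of order $2$. So Theorem~\ref{thm:arith} applies with $D=2$ and
$\rho$ as in \eqref{eq:rho}, as soon as $\rho\geq2$ and $\eps<1$. In the original
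coordinates it reads $\conc(AX)\leq2(1-\eps)^{-m/2}\Gamma$.

\emph{Products of simplices.} Take $m$ groups of $p$ variables, each group summing
to the integer $pz$. Then $Z=(pv)^m$ with $v=z(1+z)$, and Stirling's formula gives
\[
\PP[AX=\bb]=(2\pi)^{-m/2}Z^{-1/2}\Big(1-\frac{1+v}{12pv}+O(p^{-2})\Big)^m.
\]
So $2\pi$ cannot be increased for any $m$. Also, the conclusion
$|P\cap\Z^n|\sim e^{H(X)}\Gamma$ fails when $m$ has order $p$, so the range in
Theorem~\ref{thm:sharp} is optimal up to the factor $\ln^2p$.

\emph{The size of $\eps$ and $D$.} Let $m=1$, and let the $X_j$ be geometric of
variance $v$. If $p/2$ columns equal $1$ and $p/2$ equal $-1$, Laplace's method gives
\[
\PP[AX=0]=(2\pi pv)^{-1/2}\Big(1+\frac{1+6v}{8pv}+O(p^{-2})\Big).
\]
Hence $\eps$ cannot be $o(1/\rho)$ in the concentration bound. We do not know whether
the factor $\ln^2\rho$ is needed. If instead $p$ columns equal $1$ and $p$ equal a
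huge integer, then $\conc(AX)$ is at least of order $1/p$. Hence determinants must be
truncated, and $D$ cannot exceed the order $\sqrt\rho$.

\section{Proof of Proposition 1}

We first replace $AX$ by a symmetric random walk, which is used in all later
sections. Define $q_j\in(0,1)$ by $v_j=q_j/(1-q_j)^2$, and put
\begin{equation}\label{eq:psi}
\psi_j(\theta):=\big(1+2v_j(1-\cos\theta)\big)^{-1/2}
=\exp\Big(-\sum_{k\geq1}\frac{q_j^k}{k}(1-\cos k\theta)\Big).
\end{equation}
The second form follows by expanding $\ln(1-q_je^{i\theta})$.

Let $\xi_1(u),\dots,\xi_n(u)$ be independent continuous-time random walks on $\Z$,
started at $0$, where $\xi_j$ jumps by each of $k$ and $-k$ at rate $q_j^k/2k$. Then
$\xi_j(u)$ has characteristic function $\psi_j^u$. Put
\[
Y(u):=\sum_j\xi_j(u)\,\ba_j,\qquad F_S(u):=\PP[Y(u)\in\Lambda_S].
\]

The group $\Lambda:=\Lambda_{[n]}$ is finitely generated, and we give it the discrete
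topology. For a character $\chi$ of $\Lambda$, write $\chi(\ba_j)=e^{i\theta_j}$. Let
$\Lambda_S^\perp$ be the compact group of characters that are trivial on $\Lambda_S$,
with its Haar probability measure.

\begin{Lem}\label{lem:fourier}
We have $\conc(AX)\leq F_\emptyset(1)$. Each $F_S$ is positive, smooth and
nonincreasing, and $\PP[Y(u)\in y+\Lambda_S]\leq F_S(u)$ for all $y\in\Lambda$.
\end{Lem}

\begin{proof}
Fourier inversion on $\Lambda/\Lambda_S$ gives
\begin{equation}\label{eq:fourier}
\PP[Y(u)\in y+\Lambda_S]=\int_{\Lambda_S^\perp}\overline{\chi(y)}\,\prod_j\psi_j(\theta_j)^u\,d\chi.
\end{equation}
Since $0<\psi_j\leq1$, the statements about $F_S$ follow. For the first claim, apply
Fourier inversion to $AX$ and use $|\E e^{i\theta X_j}|\leq\psi_j(\theta)$.
\end{proof}

Let $S$ be independent, and write $r:=m-|S|$. A \emph{completion} of $S$ is a set $T$
disjoint from $S$ such that $S\cup T$ is a basis. A probability distribution $\omega$
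on completions has marginals $c_j:=\omega(\{T:j\in T\})$, which sum to $r$. We put
\[
\Phi(\omega):=\sum_{j:\,c_j>0}c_j\ln(v_j/c_j).
\]

\begin{Lem}\label{lem:holder}
Let $u_0\geq0$ and $u_1>0$. If $c_j\leq u_1/2$ for all $j$, then
\[
F_S(u_0+u_1)\leq(2u_1)^{-r/2}\,e^{-\Phi(\omega)/2}\,\max_TF_{S\cup T}(u_0),
\]
where $T$ ranges over the completions of $S$.
\end{Lem}

\begin{proof}
We have $\prod_j\psi_j^{u_1}\leq\prod_T\big(\prod_{j\in T}\psi_j^{u_1/c_j}\big)^{\omega(T)}$,
where $T$ ranges over the support of $\omega$. By \eqref{eq:fourier} and H\"older's
inequality for the measure $\prod_j\psi_j^{u_0}\,d\chi$,
\[
F_S(u_0+u_1)\leq\prod_T\PP\Big[Y(u_0)+\sum_{j\in T}\xi_j'(u_1/c_j)\,\ba_j\in\Lambda_S\Big]^{\omega(T)},
\]
where the $\xi_j'$ are independent copies of the $\xi_j$. The event in brackets
forces $Y(u_0)\in\Lambda_{S\cup T}$. Given $Y(u_0)$, it determines each
$\xi'_j(u_1/c_j)$, because $S\cup T$ is independent. So its probability is at most
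$F_{S\cup T}(u_0)\prod_{j\in T}\conc(\xi_j(u_1/c_j))$.

For $s\geq2$, Bernoulli's inequality gives
\[
\conc(\xi_j(s))\leq\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{1+sv_j(1-\cos\theta)}
=(1+2sv_j)^{-1/2}\leq(2sv_j)^{-1/2}.
\]
Substituting $s=u_1/c_j$ proves the lemma.
\end{proof}

\begin{Lem}\label{lem:entropy}
If $\omega(T)$ is proportional to $v_T$, then $\sum_Tv_T\leq e^{r+\Phi(\omega)}$.
\end{Lem}

\begin{proof}
We have $\ln\sum_Tv_T=\sum_jc_j\ln v_j+H(\omega)$. By subadditivity of entropy and the
inequality $-(1-c)\ln(1-c)\leq c$, we have $H(\omega)\leq\sum_j(c_j-c_j\ln c_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use induction on $m$, the case $m=0$ being trivial. Let $S=\emptyset$ and
$\omega(B)=v_B/Z$. If all $c_j\leq1/2$, then
Lemmas~\ref{lem:fourier}--\ref{lem:entropy} with $u_0=0$ and $u_1=1$ give
$\conc(AX)\leq(e/2)^{m/2}Z^{-1/2}$.

Otherwise, choose $j$ with $c_j>1/2$. Let $A'$ consist of the nonzero images of the
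columns in $\R^m/\R\ba_j$, and let $X'$ and $Z'$ be the corresponding random vector
and basis sum. Then $v_jZ'=c_jZ>Z/2$. The event $AX=y$ determines $A'X'$, and it
determines $X_j$ once the other coordinates are known. Hence
\[
\conc(AX)\leq\conc(X_j)\conc(A'X')\leq v_j^{-1/2}\,2^{(m-1)/2}(Z')^{-1/2}\leq2^{m/2}Z^{-1/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}

We prove a version with weights on the bases, which will also yield
Theorem~\ref{thm:arith}.

\begin{ThmA}
Let $(A,v)$ be $\rho$-diffuse, with $L:=\ln\rho\geq7$. Let $D\geq1$, $u_0\geq0$ and
$\kappa>0$. Let $\mu$ be a positive function on bases such that, for all bases $B$
and $B'$,
\begin{equation}\label{eq:mu}
\mu(B)\leq D^{|B\setminus B'|}\mu(B')\qquad\text{and}\qquad F_B(u_0)\leq\kappa/\mu(B).
\end{equation}
If $\delta:=u_0+42D^2L^2/\rho<1$, then
\[
F_\emptyset(1)\leq\kappa\,\big(2\pi(1-\delta)\big)^{-m/2}\Big(\sum_{B\text{ basis}}\mu(B)^2v_B\Big)^{-1/2}.
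\]
\end{ThmA}

The conditions $\rho\geq2$ and $50\ln^2\rho<\rho$ imply $L\geq7$. So
Theorem~\ref{thm:main} follows from Lemma~\ref{lem:fourier} and Theorem 1a with
$\mu\equiv1$, $D=\kappa=1$ and $u_0=0$.

The hypotheses of Theorem 1a are in force throughout this section. In subsection 5.1
we state six lemmas and deduce the theorem. The lemmas are proved in subsection 5.2.

\subsection{Supporting results and proof of Theorem 1a}
For an independent set $S$, with $r=m-|S|$, define
\[
U_S(u):=\frac{\kappa^2}{(2\pi)^rF_S(u)^2},\qquad
Z_S:=\sum_{B\supseteq S}\mu(B)^2\,v_{B\setminus S}.
\]
Put $Z_S:=0$ if $S$ is dependent. Let $I(S)$ be the set of $j$ such that $\ba_j$ is
outside the linear span of the columns in $S$, and write $S+j$ for $S\cup\{j\}$. For
$j\in I(S)$, put
\[
R_j:=Z_{S+j}/Z_S,\qquad\tau_j:=v_jR_j,\qquad\eta_j:=(1+v_j)R_j.
\]
Choose a random basis $B\supseteq S$ with probability $\mu(B)^2v_{B\setminus S}/Z_S$.
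Then $\tau_j=\PP[j\in B]$, so $\sum_j\tau_j=r$.

The first three lemmas are analytic.

\begin{Lem}[Regev--Stephens-Davidowitz; Price]\label{lem:rs}
For $u>0$ and $y\in\Lambda$, let $f(y):=\PP[Y(u)\in y+\Lambda_S]/F_S(u)$. Then
\begin{equation}\label{eq:rs}
f(y+y')\,f(y-y')\geq f(y)^2f(y')^2\qquad\text{for all }y,y'.
\end{equation}
\end{Lem}

\begin{Lem}\label{lem:one}
Let $f:\Z\to(0,1]$ be an even function that satisfies \eqref{eq:rs}, with $f(0)=1$
and $K:=\sum_kf(k)<\infty$. Let $0<q<1$, $v=q/(1-q)^2$ and $w=\pi/K^2$. Then
\[
\mathcal E:=\sum_{k\geq1}\frac{q^k}{k}\big(1-f(k)\big)\ \geq\ \frac{vw}{1+(1+10v)w}.
\]
\end{Lem}

\begin{Lem}\label{lem:diff}
For every independent $S$ and every $u>0$,
\[
\frac{d}{du}\ln U_S\ \geq\ \sum_{j\in I(S)}\frac{v_j\,U_{S+j}/U_S}{1+5(1+v_j)\,U_{S+j}/U_S}.
\]
\end{Lem}

The next two lemmas show that few of the $\eta_j$ are large.

\begin{Lem}\label{lem:exchange}
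If $S$ is independent and $T$ is a $k$-element set disjoint from $S$, then
\[
\lambda_T\,Z_{S\cup T}\leq D^{2k}\binom rkZ_S.
\]
\end{Lem}

\begin{Lem}\label{lem:tail}
For every independent $S$ and every $t>0$,
\[
\sum_{j\in I(S):\ \eta_j\geq t}\tau_j\ \leq\ \frac{7D^2r}{\rho\,t}.
\]
\end{Lem}

The last lemma supplies an initial condition.

\begin{Lem}\label{lem:start}
Let $u_1:=2/\rho$ and $x_1:=1/(5D^2\rho)$. Then $U_S(u_0+u_1)\geq x_1^{\,r}Z_S$ for
every independent $S$.
\end{Lem}

\begin{proof}[Proof of Theorem 1a]
Put $\alpha:=35D^2/\rho$, so that $1/\rho\leq\alpha<1$. For $x>0$, define
\[
h(x):=\int_0^1\frac{ds}{1+\alpha/(xs)}=1-\frac\alpha x\ln\Big(1+\frac x\alpha\Big)\in(0,1).
\]
Let $r\geq1$ and choose $j\in I(S)$ with probability $\tau_j/r$. By
Lemma~\ref{lem:tail}, $5\eta_j$ is stochastically dominated by $\alpha/s$, where $s$
is uniform on $(0,1)$. Therefore
\begin{equation}\label{eq:avg}
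\sum_{j\in I(S)}\frac{\tau_j}{1+5\eta_j/x}\geq r\,h(x)\qquad(x>0).
\end{equation}

Let $x(u)$ solve $x'=h(x)$ with $x(u_0+u_1)=x_1$. We claim that
\begin{equation}\label{eq:claim}
U_S(u)\geq x(u)^rZ_S\qquad\text{for all independent $S$ and all }u\geq u_0+u_1.
\end{equation}
We use induction on $r$. For $r=0$, the claim follows from \eqref{eq:mu} and the
monotonicity of $F_S$.

Let $r\geq1$, and suppose that \eqref{eq:claim} fails at some time $u''$. By
Lemma~\ref{lem:start} and continuity, there is $u'\in[u_0+u_1,u'')$ such that equality
holds at $u'$ and $U_S<x^rZ_S$ on $(u',u'']$. On this interval the induction
hypothesis gives $U_{S+j}/U_S\geq R_j/x$. Each term in Lemma~\ref{lem:diff} increases
with $U_{S+j}/U_S$, so by \eqref{eq:avg},
\[
\frac d{du}\ln U_S\geq\frac1x\sum_{j\in I(S)}\frac{\tau_j}{1+5\eta_j/x}
\geq\frac{r\,h(x)}x=\frac d{du}\ln(x^rZ_S).
\]
Integrating from $u'$ to $u''$ gives a contradiction. This proves \eqref{eq:claim}.

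It remains to estimate $x(1)$. Note that $u_0+u_1<1$. Also $x(1)\leq1$, because
$x_1\leq u_1$ and $h<1$. For $w=x/\alpha$ and $\ell=\ln(1+w)$, the inequality
$w\geq\ell+\ell^2/2$ gives
\[
\frac1{h(x)}=1+\frac{\ell}{w-\ell}\leq1+\frac{2+\ell}{w}.
\]
Consequently
\[
1-u_0-u_1=\int_{x_1}^{x(1)}\frac{dx}{h(x)}
\leq x(1)+2\alpha\ln\frac1{x_1}+\alpha\int_0^{1/\alpha}\frac{\ln(1+w)}w\,dw.
\]
Since $D^2\leq\rho$, we have $\ln(1/x_1)\leq2+2L$. The last integral is at most
$2+L^2/2$, as one sees from $\ln(1+w)\leq w$ on $[0,1]$ and
$\ln(1+w)\leq\ln w+1/w$ on $[1,\rho]$. As $L\geq7$, we obtain
\[
1-u_0-x(1)\leq\frac{D^2}\rho\big(212+140L+17.5L^2\big)\leq\frac{42D^2L^2}\rho.
\]
Thus $x(1)\geq1-\delta$. Taking $S=\emptyset$ and $u=1$ in \eqref{eq:claim} completes
the proof.
\end{proof}

\emph{Remark.} The functions $u^rZ_S$ satisfy
$\frac d{du}(u^rZ_S)=\sum_jv_j\,u^{r-1}Z_{S+j}$. Lemma~\ref{lem:diff} says that the
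$U_S$ grow at least as fast as a solution of this system, except for the terms
$5(1+v_j)U_{S+j}/U_S$ in the denominators. The constant $2\pi$ comes from
Lemma~\ref{lem:one}, which is asymptotically tight for $f(k)=e^{-wk^2}$ as $w\to0$.

\subsection{Proofs of preceding lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rs}]
We include the arguments of \cite{RS,Pr}, since our group may be infinite. Let $Q$ be
a positive definite quadratic form on $\R^d$, and let $\mathcal L$ be a subgroup of
$\Z^d$. For $y\in\Z^d$ and a coset $c\in\mathcal L/2\mathcal L$, put
\[
g(y):=\sum_{w\in y+\mathcal L}e^{-Q(w)},\qquad g_c(y):=\sum_{w\in y+c}e^{-Q(w)/2}.
\]
The map $(w,w')\mapsto(w+w',w-w')$ is a bijection from
$(y+\mathcal L)\times(y'+\mathcal L)$ onto the disjoint union of the sets
$(y+y'+c)\times(y-y'+c)$. The parallelogram law therefore gives
\[
g(y)g(y')=\sum_cg_c(y+y')\,g_c(y-y').
\]
In particular $g(y)g(0)=\sum_cg_c(y)^2$. By the Cauchy--Schwarz inequality,
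\[
g(y)^2g(y')^2\leq g(0)^2\,g(y+y')\,g(y-y').
\]
Taking $\mathcal L$ to be a kernel, we see that this inequality holds for the mass
function of any homomorphic image of a centered discrete Gaussian on $\Z^d$.

Now let $M$ be large. For $j\leq n$ and $1\leq k,l\leq M$, let $\zeta_{jkl}$ be
independent integer variables with $\PP[\zeta_{jkl}=w]$ proportional to
$(uq_j^k/2kM)^{w^2}$. Together they form a centered discrete Gaussian. By Poisson
approximation, $\sum_{j,k,l}\zeta_{jkl}\,k\ba_j$ converges to $Y(u)$ in total variation
as $M\to\infty$. Reducing modulo $\Lambda_S$ and passing to the limit gives
\eqref{eq:rs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Fix $k\geq1$ and write $f(k)=e^{-t}$. By \eqref{eq:rs}, the second differences of
$l\mapsto\ln f(kl)$ are at least $-2t$. Hence $f(kl)\geq e^{-tl^2}$ for all $l\in\Z$.
In particular $t>0$, and Poisson summation gives
\[
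\sum_lf(kl)\geq\sum_le^{-tl^2}\geq\sqrt{\pi/t}.
\]
By \eqref{eq:rs} and the inequality of arithmetic and geometric means,
$f(kl+i)+f(kl-i)\geq2f(kl)f(i)$. Since $f$ is even, summing over $l$ gives
$\sum_lf(kl+i)\geq f(i)\sqrt{\pi/t}$. Now sum over a system of residues $i$ modulo
$k$. We obtain
\[
K\geq k\beta_k\sqrt{\pi/t},\qquad\text{where}\quad
\beta_k:=\frac1k\sum_{-k/2<i\leq k/2}f(i)\leq1.
\]
Thus $t\geq wk^2\beta_k^2$, and
\[
1-f(k)\geq\frac t{1+t}\geq\frac{wk^2\beta_k^2}{1+wk^2}.
\]

The numbers $\omega_k:=kq^k/v$ satisfy $\sum_k\omega_k=1$ and
$\sum_k\omega_kk^2=1+6v$. Put $\beta:=\sum_k\omega_k\beta_k$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:cs}
\mathcal E\geq vw\sum_k\frac{\omega_k\beta_k^2}{1+wk^2}\geq\frac{vw\,\beta^2}{1+(1+6v)w}.
\end{equation}
On the other hand,
\[
1-\beta\leq\frac2v\sum_{k\geq1}q^k\sum_{1\leq i\leq k/2}\big(1-f(i)\big)
=\frac2v\sum_{i\geq1}\frac{q^{2i}}{1-q}\big(1-f(i)\big)\leq2\mathcal E,
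\]
where the last step uses $iq^{i-1}\leq1/(1-q)$. Hence
$\beta^2\geq2\beta-1\geq1-4\mathcal E$. Substituting this in \eqref{eq:cs} and solving
for $\mathcal E$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Let $f$ be as in Lemma~\ref{lem:rs}. It is even and positive, and $f\leq1$ by
Lemma~\ref{lem:fourier}. Differentiating \eqref{eq:fourier} and using \eqref{eq:psi},
we find
\[
\frac d{du}\ln U_S=2\sum_{j=1}^n\sum_{k\geq1}\frac{q_j^k}k\big(1-f(k\ba_j)\big).
\]
All terms are nonnegative, and we keep those with $j\in I(S)$. For such $j$, the
cosets $k\ba_j+\Lambda_S$ with $k\in\Z$ are distinct and partition $\Lambda_{S+j}$.
So Lemma~\ref{lem:one} applies to $k\mapsto f(k\ba_j)$, with $K=F_{S+j}/F_S$ and
$2w=U_{S+j}/U_S$. Finally, $1+10v_j\leq10(1+v_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $J$ be a set that has $T$ as a completion. We first show that
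\begin{equation}\label{eq:compl}
\sum_{T'\text{ completion of }J}v_{T'}\ \geq\ \lambda_T.
\end{equation}
Write $T=\{t_1,\dots,t_k\}$ with $\lambda_{t_1}\geq\dots\geq\lambda_{t_k}$. Let $V_i$
be a $\lambda_{t_i}$-rich subspace containing $\ba_{t_i}$. Let $W_0$ be the span of
the columns in $J$, and put
\[
W_i:=W_{i-1}+V_i,\qquad d_i:=\dim W_i-\dim W_{i-1}.
\]
Then $d_1+\dots+d_i\geq i$, with equality for $i=k$.

If $W$ is a subspace with $W_{i-1}\subseteq W\subseteq W_i$, then $V_i\cap W$ has
codimension $\dim W_i-\dim W$ in $V_i$. So the columns in $W_i\setminus W$ have total
weight at least $\lambda_{t_i}(\dim W_i-\dim W)$. Choosing columns one at a time, we
see that the ordered $d_i$-tuples of columns in $W_i$ that form a basis of
$W_i/W_{i-1}$ have total weight at least $d_i!\,\lambda_{t_i}^{d_i}$. The unordered
ones therefore have total weight at least $\lambda_{t_i}^{d_i}$.

Choosing one such set for each $i$ gives a completion of $J$, and different choices
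give different completions. So the sum in \eqref{eq:compl} is at least
$\prod_i\lambda_{t_i}^{d_i}$. Summation by parts gives
$\sum_i(d_i-1)\ln\lambda_{t_i}\geq0$, and \eqref{eq:compl} follows.

Now sum over all $J\supseteq S$ that have $T$ as a completion. By \eqref{eq:compl}
and \eqref{eq:mu},
\[
\lambda_TZ_{S\cup T}=\sum_J\lambda_T\,\mu(J\cup T)^2v_{J\setminus S}
\leq D^{2k}\sum_J\sum_{T'}\mu(J\cup T')^2\,v_{(J\cup T')\setminus S}.
\]
Each basis containing $S$ occurs as $J\cup T'$ at most $\binom rk$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $E:=\{j\in I(S):\eta_j\geq t\}$ and $\tau:=\sum_{j\in E}\tau_j$. Then
\[
c:=\sum_{j\in E}\frac{v_j}{\lambda_j}=\sum_{j\in E}\frac{\tau_j}{\rho\,\eta_j}\leq\frac\tau{\rho t}.
\]
The random basis $B$ satisfies $\E|B\cap E|=\tau$ and
$\PP[T\subseteq B]=v_TZ_{S\cup T}/Z_S$ for $T\subseteq E$. By Jensen's inequality and
Lemma~\ref{lem:exchange},
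\[
5^\tau\leq\E\,5^{|B\cap E|}=\sum_{T\subseteq E}4^{|T|}\,\PP[T\subseteq B]
\leq\sum_{k\geq0}(4D^2)^k\binom rk\frac{c^k}{k!}
\leq\sum_{k\geq0}\frac{(4D^2rc)^k}{(k!)^2}\leq e^{4D\sqrt{rc}}.
\]
Since $16/\ln^25<7$, we get $\tau^2\leq7D^2rc\leq7D^2r\tau/(\rho t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Choose a distribution $\omega$ on the completions of $S$ that maximizes
$\Phi(\omega)$. Every $j\in I(S)$ lies in some completion, and $-c\ln c$ has infinite
slope at $0$. Hence $c_j>0$ for all $j\in I(S)$. Put $\ell_j:=v_j/c_j$. Since
$\partial\Phi/\partial c_j=\ln\ell_j-1$ and all completions have the same size, every
$T$ in the support of $\omega$ maximizes $\ell_T$ among completions.

We claim that $\ell_j\geq\lambda_j$ for $j\in I(S)$. Let $V$ be a $\lambda_j$-rich
subspace containing $\ba_j$, and put
\[
s:=\min\{\ell_i:\ i\in I(S),\ \ba_i\in V\}\leq\ell_j.
\]
Let $W$ be spanned by the columns in $S$ and the columns $\ba_i$ with $i\in I(S)$ and
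$\ell_i>s$. For $T$ in the support of $\omega$, the set $S\cup\{i\in T:\ell_i>s\}$
spans $W$, since otherwise one exchange would increase $\ell_T$. So the remaining
columns of $T$ are linearly independent modulo $W$.

Put $E:=\{i:\ba_i\in V\setminus W\}$ and $d:=\dim V-\dim(V\cap W)$. Every $i\in E$ has
$\ell_i=s$, and $|T\cap E|\leq d$ for every $T$ in the support. An index attaining the
minimum $s$ lies in some such $T$, so its column is outside $W$, and $d\geq1$.
Therefore
\[
d\geq\sum_{i\in E}c_i=\frac1s\sum_{i\in E}v_i\geq\frac{\lambda_jd}s,
\]
which proves the claim.

It follows that $c_j\leq v_j/\lambda_j\leq1/\rho=u_1/2$, so Lemma~\ref{lem:holder}
applies. Let $\mu_0$ be the least value of $\mu$ on bases containing $S$. By
\eqref{eq:mu}, Lemma~\ref{lem:entropy} and the maximality of $\Phi(\omega)$,
\[
Z_S\leq D^{2r}\mu_0^2\sum_Tv_T\leq(eD^2)^r\mu_0^2\,e^{\Phi(\omega)}.
\]
Lemma~\ref{lem:holder} and \eqref{eq:mu} now give
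\[
U_S(u_0+u_1)\geq\Big(\frac{u_1}\pi\Big)^r\mu_0^2\,e^{\Phi(\omega)}
\geq\Big(\frac2{\pi eD^2\rho}\Big)^rZ_S\geq x_1^{\,r}Z_S.\qedhere
\]
\end{proof}

\section{Proof of Theorem 2}

We apply Theorem 1a with $\mu=\tdet$. The hypotheses of Theorem~\ref{thm:arith} imply
$L=\ln\rho\geq7$ and $D^2\leq\rho$, and here $\Lambda=\Z^m$. The following lemma
verifies \eqref{eq:mu}.

\begin{Lem}\label{lem:mix}
Put $u_0:=D^2L/\rho$ and $\sigma:=5\rho^{-4}$. For all bases $B$ and $B'$,
\[
\tdet(B)\leq D^{|B\setminus B'|}\tdet(B')\qquad\text{and}\qquad
F_B(u_0)\leq\frac{D^{\sigma m}}{\tdet(B)}.
\]
\end{Lem}

\begin{proof}
Let $g_1,\dots,g_k\in\Z^m$ represent elements that attain the minimum defining
$\tdet(B')$. Adjoin to $\Lambda_B$ these vectors and the columns in $B'\setminus B$.
The resulting lattice contains $\Lambda_{B'}+\langle g_1,\dots,g_k\rangle$. Since
$|B'\setminus B|=|B\setminus B'|$, the first inequality follows.

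For the second, write $G=G_B$ and $t:=u_0\rho/2=D^2L/2$. For $j$ in any of the sets
$E_l$, we have $q_j\geq v_j/(1+2v_j)\geq\rho/2p$. Keeping only the term $k=1$ in
\eqref{eq:psi}, we get
\[
\psi_j(\theta)^{u_0}\leq\exp\big(-t(1-\cos\theta)/p\big).
\]
By \eqref{eq:fourier} and H\"older's inequality, there is an $l$ with
\[
F_B(u_0)\leq\frac1{|G|}\sum_{\chi\in\widehat G}\ \prod_{j\in E_l}e^{-t(1-\cos\theta_j)}
=\PP\Big[\sum_{i}\zeta_ig_i=0\Big].
\]
Here $g_1,g_2,\dots$ now denote the images in $G$ of the columns in $E_l$. The
$\zeta_i$ are independent integer variables with characteristic function
$e^{-t(1-\cos\theta)}$.

The $g_i$ generate $G$. Let $n_i$ be the index of $\langle g_1,\dots,g_{i-1}\rangle$ in
$\langle g_1,\dots,g_i\rangle$. Expose the $\zeta_i$ in decreasing order of $i$. Given
the later variables, the event confines $\zeta_i$ to one residue class modulo $n_i$.
Fourier inversion and the inequality $1-\cos\theta\geq2\theta^2/\pi^2$ on
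$[-\pi,\pi]$ show that such a class has probability at most $\vartheta(n_i)/n_i$,
where
\[
\vartheta(x):=\sum_{k\in\Z}e^{-8tk^2/x^2}.
\]
The function $\vartheta(x)$ increases, while $\vartheta(x)/x$ decreases by Poisson
summation. Moreover $\vartheta(D)=\sum_k\rho^{-4k^2}\leq1+3\rho^{-4}\leq2^\sigma$. So,
with $n_i':=\min\{n_i,D\}$, the class has probability at most $2^\sigma/n_i'$. This
is at most $(n_i')^{\sigma-1}$ when $n_i'\geq2$, and the latter bound is trivial when
$n_i'=1$. Hence
\[
F_B(u_0)\leq\Big(\prod_in_i'\Big)^{\sigma-1}.
\]

The quotient of $G$ by the $g_i$ with $n_i>D$ has order at most the product of the
remaining $n_i$. Thus $\prod_in_i'\geq\tdet(B)$. Since $\sigma<1$ and
$\tdet(B)\leq D^m$, the second inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
Apply Theorem 1a with $\kappa=D^{\sigma m}$ and $\delta=D^2(L+42L^2)/\rho<\eps$. We
have
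\[
\kappa^{-2/m}(1-\delta)\geq(1-\sigma L)(1-\delta)\geq1-\delta-\sigma L\geq1-\eps.
\]
Therefore
\begin{equation}\label{eq:F}
F_\emptyset(1)\leq\big(2\pi(1-\eps)\big)^{-m/2}\Big(\sum_B\tdet(B)^2v_B\Big)^{-1/2},
\end{equation}
and Lemma~\ref{lem:fourier} completes the proof.
\end{proof}

\section{Proof of Theorem 3}

By Lemma~\ref{lem:fourier}, \eqref{eq:F} and the assumption $m\eps\leq1/2$,
\begin{equation}\label{eq:upper}
\PP[AX=\bb]\leq F_\emptyset(1)\leq(1-m\eps)^{-1/2}\,\Gamma\leq(1+m\eps)\Gamma.
\end{equation}
This gives the upper bound. For the lower bound, we use the fact that
\eqref{eq:upper} controls the integral of the modulus of the characteristic function
over the whole torus.

Use the notation of section 5 with $\mu(B)=\tdet(B)=|\det A_B|$ and $S=\emptyset$.
Put $M:=A\Sigma A^T$. Then $Z_\emptyset=\det M$, and differentiating in $v_j$ shows
that $R_j=\ba_j^TM^{-1}\ba_j$. Lemma~\ref{lem:exchange} with $k=1$ gives
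$\eta_j\leq D^2m/\rho\leq1$. So Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:Delta}
\Delta:=\sum_j\tau_j\eta_j\leq m\int_0^1\min\Big\{1,\frac{7D^2}{\rho t}\Big\}\,dt
\leq\frac{7mD^2L}\rho\leq\frac{m\eps}2.
\end{equation}

For $\bt\in\R^m$, write $\theta_j=\langle\bt,\ba_j\rangle$. The characteristic
function of $X_j-z_j$ is $\psi_j(\theta)e^{i\varphi_j(\theta)}$, where
\[
\varphi_j(\theta):=\sum_{k\geq1}\frac{q_j^k}k(\sin k\theta-k\theta).
\]
Put $\varphi(\bt):=\sum_j\varphi_j(\theta_j)$. Since $\bb=\sum_jz_j\ba_j$ is integral,
Fourier inversion gives
\[
\PP[AX=\bb]+F_\emptyset(1)=\frac1{(2\pi)^m}\int_{\R^m/2\pi\Z^m}
\big(1+\cos\varphi(\bt)\big)\prod_j\psi_j(\theta_j)\,d\bt.
\]
The integrand is nonnegative, and \eqref{eq:psi} gives
$\prod_j\psi_j(\theta_j)\geq e^{-\bt^TM\bt/2}$.

For each $l$, consider the set
$\Omega_l:=\{\bt\in\R^m:|\theta_j|<\pi\text{ for all }j\in E_l\}$. It maps injectively
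to the torus, because the columns in $E_l$ are integral and span $\R^m$. From now on,
let $\bt$ be a centered Gaussian vector with covariance $M^{-1}$, so that $\theta_j$
has variance $R_j$. Restricting the integral to $\Omega_l$, we obtain
\begin{equation}\label{eq:lower}
\PP[AX=\bb]+F_\emptyset(1)\geq\Gamma\Big(2-\tfrac12\E\varphi(\bt)^2-2\,\PP[\bt\notin\Omega_l]\Big).
\end{equation}

We estimate the two error terms. The function $\varphi$ is odd, so it has mean zero.
We also have $A^TM^{-1}A\preceq\Sigma^{-1}$, because
$\Sigma^{1/2}A^TM^{-1}A\Sigma^{1/2}$ is an orthogonal projection. The Gaussian
Poincar\'e inequality therefore gives
\[
\E\varphi^2\leq\E\langle M^{-1}\nabla\varphi,\nabla\varphi\rangle
\leq\sum_j\frac{\E\varphi_j'(\theta_j)^2}{v_j}.
\]
Now $|\varphi_j'(\theta)|\leq\frac12\theta^2\sum_kk^2q_j^k=\frac12\theta^2v_j\sqrt{1+4v_j}$
and $\E\theta_j^4=3R_j^2$. Hence
\[
\E\varphi^2\leq\tfrac34\sum_jv_j(1+4v_j)R_j^2\leq3\Delta.
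\]

Next, $v_j\geq\rho/p$ on the sets $E_l$, so
$\sum_l\sum_{j\in E_l}R_j^2\leq p\Delta/\rho$. Choose $l$ with
$\sum_{j\in E_l}R_j^2\leq\Delta/\rho$. Markov's inequality for fourth moments gives
\[
\PP[\bt\notin\Omega_l]\leq\frac{3\Delta}{\pi^4\rho}\leq\frac\Delta4.
\]

The right side of \eqref{eq:lower} is thus at least $(2-2\Delta)\Gamma$, which is at
least $(2-m\eps)\Gamma$ by \eqref{eq:Delta}. Subtracting the bound on
$F_\emptyset(1)$ in \eqref{eq:upper}, we get $\PP[AX=\bb]\geq(1-2m\eps)\Gamma$.
Together with \eqref{eq:count}, this proves Theorem~\ref{thm:sharp}. \qed

\end{document}
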